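# ORDER PRESERVATION AND THE LASSO SURVEY REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

A survey estimator with fixed nonnegative weights preserves order: raising a response never lowers the estimated total. We ask whether the lasso survey regression estimator has this property, and whether the property is compatible with the efficiency of the lasso. For a fixed penalty and covariates of full rank, the lasso preserves order if and only if the regression weights of every submodel are nonnegative. Under simple random sampling with a vanishing sampling fraction and $p<n$ independent normal covariates, this fails beyond the sharp threshold $p=\pi\sqrt n$, long before the full regression estimator has a negative weight. We propose instead the midpoint of the largest and smallest estimates given by a convex set of nonnegative, approximately calibrated weights. This estimator preserves order in every sample. For bounded populations with $k$ relevant covariates, under design and eigenvalue conditions, it is asymptotically equivalent to the difference estimator when $k\log p=o(\sqrt n)$. Under simple random sampling from a normal linear model with unit noise variance, it attains the oracle mean squared error over $\ell_1$ balls of radius $R\ge1$ when $R^2\log(np)=o(n)$, and for $p\ge n^2$ its excess error has the minimax order. Under simple random sampling with bounded responses and bounded element-level covariates, a split-sample version is order preserving, exactly unbiased, and equivalent to a constrained difference estimator over the same range, without any model.

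KEYWORDS: Calibration estimation; Generalized regression estimation; Model-assisted inference; Monotonicity; Negative weights; Square-root lasso.

## 1. INTRODUCTION

### 1.1 Model-Assisted Estimation and Order

Suppose that a sample $s$ of size $n$ is drawn from $U=\{1,\dots,N\}$, with inclusion probabilities $\pi_j>0$, in order to estimate $t_y=\sum_{j\in U}y_j$. Covariates $x_j\in\mathbb R^p$ are recorded on $s$, and their total $t_x=N\bar x_U$ is known. Put $a_j=\pi_j^{-1}/\sum_{l\in s}\pi_l^{-1}$, and for vectors indexed by $s$ write

$$\langle u,y\rangle=\sum_{j\in s}a_ju_jy_j,\qquad \|y\|_s=\langle y,y\rangle^{1/2},\qquad \bar y_s=\langle 1,y\rangle,\qquad \tilde y=y-\bar y_s.$$

Let $X$ be the matrix with rows $X_j^T=(x_j-\bar x_s)^T$, and set

$$d=\bar x_U-\bar x_s,\qquad S=\sum_{j\in s}a_jX_jX_j^T,\qquad c(y)=\sum_{j\in s}a_jX_jy_j.$$

After the unpenalized intercept is eliminated and the penalty rescaled, the lasso survey regression estimator of McConville, Breidt, Lee, and Moisen (2017) is

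$$\hat t_{\rm lasso}(y)=N(\bar y_s+d^T\hat\beta),\qquad \hat\beta=\operatorname*{argmin}_\beta\ \tfrac12\|\tilde y-X\beta\|_s^2+\lambda\|\beta\|_1. \tag{1}$$

The choice $\lambda=0$ gives the generalized regression estimator (GREG).

Those authors stress that negative weights can produce nonsensical estimates. Since (1) is nonlinear in $y$, they approximate it by weighted sums whose weights depend on $y$, and they find that these weights are negative far less often than the GREG weights. However, the guarantee that fixed nonnegative weights provide is

$$y_j\le z_j\ \text{ for all } j\in s\quad\Longrightarrow\quad \hat t(y)\le \hat t(z). \tag{2}$$

We call an estimator *order preserving* on $s$ if (2) holds for all $y$ and $z$. Such an estimator never assigns less tree canopy to a region than to one of its parts. Its estimated distribution functions are nondecreasing, and an upward correction of a response cannot lower a published total. Weights that depend on $y$ give no such guarantee, even when they are positive. This leads to two questions. When does the lasso satisfy (2)? Can an estimator satisfy (2) and still exploit sparsity as well as the lasso does?

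### 1.2 Positive Weights and Model Selection

The usual route to (2) is to choose one nonnegative weight vector without looking at $y$. Examples include range-restricted calibration (Deville and Särndal 1992), its relaxations (Rao and Singh 1997; Théberge 2000), and stable balancing weights (Zubizarreta 2015). Chen and Wu (2002) similarly hold weights fixed across thresholds to obtain a monotone estimated distribution function. When $p$ is much larger than $n$, weights chosen without $y$ can gain almost nothing in the worst case, even if a single covariate matters (see theorem 3.4).

Nonlinear estimators do much better. Bloniarz et al. (2016) analyze lasso adjustment in randomized experiments when $k\log p=o(\sqrt n)$, where $k$ is the sparsity. Ta et al. (2020) and Dagdoug, Goga, and Haziza (2023) treat surveys with growing $p$. Consistent prediction is enough for efficiency with normal covariates (Wager et al. 2016) or with cross-fitting, which can also give exact design unbiasedness (An et al. 2026). None of these results provides (2). Giordano et al. (2026) use the derivatives of a nonlinear survey estimator as local weights, for diagnosis near the observed responses. To our knowledge, no estimator has been shown both to preserve order and to attain the oracle variance over sparse models with $p\gg n$.

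### 1.3 Survey Regression Estimation with a Midrange

Our proposal is to keep the whole set of acceptable weights. Fix $0<b\le1$, $\rho>0$ and $\tau>0$, and define

$$\mathcal U=\{u:\ \langle u,1\rangle=0,\ \|u\|_\infty\le b,\ \|u\|_s\le\rho\},$$

$$\mathcal W=\Big\{w:\ w_j=Na_j(1+u_j)\text{ for some }u\in\mathcal U,\ \ \Big\|\sum_{j\in s}w_jx_j-t_x\Big\|_\infty\le N\tau\Big\}.$$

These weights are nonnegative, sum to $N$, and reproduce each covariate mean to within $\tau$. If $\|d\|_\infty>\tau/2$, which our choices of $\tau$ make rare, we replace $\mathcal W$ by the single vector $(Na_j)_{j\in s}$. The *midrange estimator* is

$$\hat t_{\rm mid}(y)=\frac12\Big\{\max_{w\in\mathcal W}\sum_{j\in s}w_jy_j+\min_{w\in\mathcal W}\sum_{j\in s}w_jy_j\Big\}. \tag{3}$$

It is computed from two convex programs and needs the same auxiliary information as (1).

The set $\mathcal W$ does not depend on $y$. For $y\le z$, every weighted sum in (3) increases by an amount within the same two bounds. Hence so do the maximum and the minimum, and

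$$(1-b)N(\bar z_s-\bar y_s)\le \hat t_{\rm mid}(z)-\hat t_{\rm mid}(y)\le(1+b)N(\bar z_s-\bar y_s). \tag{4}$$

Thus (3) preserves order for every design and sample. It is also equivariant under changes of location and scale. Averaging the two optimizers gives a member of $\mathcal W$ that reproduces (3) exactly.

Section 2 determines when the lasso violates (2). Section 3 shows that (3) is a form of the lasso and gives conditions for its efficiency. Section 4 develops an unbiased version. Proofs are collected in the appendix.

## 2. ORDER PROPERTIES OF THE LASSO SURVEY REGRESSION ESTIMATOR

### 2.1 A Finite-Sample Criterion

In this section $\lambda>0$ does not depend on $y$. The GREG that uses only the covariates in $A\subset\{1,\dots,p\}$ has weights

$$w_j^A=Na_j\big(1+d_A^TS_{AA}^{-1}X_{jA}\big).$$

The familiar piecewise linearity of the lasso (Efron et al. 2004) yields a criterion that is free of the penalty.

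**Theorem 2.1** If $S$ is nonsingular, then $\hat t_{\rm lasso}$ is order preserving on $s$ if and only if $w_j^A\ge0$ for every $j\in s$ and every $A\subset\{1,\dots,p\}$.

The lasso therefore violates (2) whenever the GREG does, however large the penalty.

*Remark 1.* Calibrating on the lasso fit does not restore (2). For $p=1$ and $S>0$, the lasso calibration estimator of McConville et al. (2017) equals $N\{\bar y_s+d\,c(y)/S\}$ if $|c(y)|>\lambda$, and $N\bar y_s$ otherwise. Raising a response can move $c(y)$ across $\lambda$ in either direction, so the estimator has a downward jump whenever $d\neq0$.

### 2.2 Asymptotic Results

Let $\nu=1/n-1/N$. The next two theorems assume simple random sampling without replacement (SI), with $n\to\infty$ and $n/N\le f_0$ for a constant $f_0<1$. The vectors $x_j$, $j\in U$, are independent $\mathcal N(\mu,I_p)$, and $\pi$ without a subscript is $3.14159\ldots$

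**Theorem 2.2** Let $p<n$. The probability that $\hat t_{\rm lasso}$ is order preserving tends to one if $\limsup p\sqrt\nu<\pi$, and to zero if $\liminf p\sqrt\nu>\pi$. The GREG is order preserving with probability tending to one whenever $p\log n=o(n)$.

For $\sqrt n\ll p\ll n/\log n$, then, penalization destroys a property that the full regression estimator has. With more covariates and a penalty of the customary order, the reversals can be of order $\sqrt n$ standard errors.

**Theorem 2.3** Let $p\ge n^2$, $\log p=o(n)$, and $\lambda=L\{(\log p)/n\}^{1/2}$ with $L>0$ fixed. There is a constant $c_0=c_0(L,f_0)>0$ such that, with probability tending to one, there exist $0\le y\le z$ on $s$ with $\|\tilde y\|_s,\|\tilde z\|_s\le1$, with unique lasso solutions, and with

$$\hat t_{\rm lasso}(y)\ge\hat t_{\rm lasso}(z)+c_0N.$$

These responses are constructed from the realized sample, so the theorem does not say that reversals are common for a given pair of study variables. It does show that no uniformly small modification of the lasso can satisfy (2).

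## 3. PROPERTIES OF THE MIDRANGE ESTIMATOR

### 3.1 Relation to the Lasso

Let $M(r)=\max_{u\in\mathcal U}\langle u,r\rangle$. This is a seminorm that ignores additive constants. It satisfies $M(r)\le\rho\|\tilde r\|_s$, with equality when $\rho\|\tilde r\|_\infty\le b\|\tilde r\|_s$. For $\|v\|_\infty\le\tau/2$, define

$$\Phi(v)=\min_{\beta}\ \{M(y-X\beta)+\tau\|\beta\|_1+v^T\beta\}, \tag{5}$$

and let $\beta_v$ be any minimizer.

**Theorem 3.1** If $\|d\|_\infty\le\tau/2$, then

$$\hat t_{\rm mid}=N\Big\{\bar y_s+\frac{\Phi(d)-\Phi(-d)}2\Big\},\qquad d^T\beta_d\le\frac{\Phi(d)-\Phi(-d)}2\le d^T\beta_{-d}. \tag{6}$$

If the bound $b$ is removed and $\tau=\lambda_0\rho$ with $\lambda_0>0$ fixed, then $\hat t_{\rm mid}\to N(\bar y_s+d^T\check\beta)$ as $\rho\to\infty$, provided that $\|\tilde y-X\beta\|_s+\lambda_0\|\beta\|_1$ has a unique minimizer $\check\beta$.

The vector $\check\beta$ is the square-root lasso of Belloni, Chernozhukov, and Wang (2011). When its residual is nonzero, it solves (1) with $\lambda=\lambda_0\|\tilde y-X\check\beta\|_s$. With this tuning, the lasso survey regression estimator is therefore a limit of midranges over weights of unrestricted sign. The estimator (3) restricts the sign.

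*Remark 2.* The duality between calibration tolerances and $\ell_1$ penalties is standard (Ben-Michael et al. 2021). Midpoints of feasible ranges are classical in optimal recovery (Micchelli and Rivlin 1977), where the range is taken over unknown signals. Differences between perturbed optimization problems are used to approximate gradients in machine learning (Scellier and Bengio 2017; Laborieux et al. 2021). In (6), the perturbation is large enough to give (4), and we show next that it is small enough to retain efficiency.

### 3.2 Design Assumptions

Consider a sequence of populations and designs, with $p\ge2$ allowed to grow, and put $r_N=\{(\log p)/n\}^{1/2}$. Let $\beta_N$ be a nonrandom vector that vanishes outside a set $T$ of size $k\ge1$. Write $e_j=y_j-\bar y_U-(x_j-\bar x_U)^T\beta_N$, and let $S_U$ be the population covariance matrix of the covariates. We assume the following for a constant $K$.

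D1. The bound $b$ is fixed, $\rho\to0$, $\tau/r_N\to\infty$, and $k\tau(\log p)^{1/2}/\rho\to0$.

D2. All $|e_j|$ and $|x_{ji}|$ are at most $K$. The population variance of $e$ is at least $1/K$, and its population covariances with the covariates are uniformly $O(r_N)$.

D3. $\Delta^TS_U\Delta\ge\|\Delta\|_1^2/(Kk)$ whenever $\|\Delta_{T^c}\|_1\le7\|\Delta_T\|_1$.

D4. The $a$-weighted sample means of $e_j$, $e_j^2$, $x_{ji}$, $x_{ji}e_j$ and $x_{ji}x_{jl}$ differ from their population means by $O_P(r_N)$, uniformly in $i$ and $l$.

*Remark 3.* If $k\log p=o(\sqrt n)$, then (D1) holds with $\tau=\omega r_N$ and $\rho=1/\omega$, for $\omega\to\infty$ slowly enough. The covariances in (D2) vanish when $\beta_N$ is the population least squares coefficient. No model for $y$ is assumed.

*Remark 4.* Given (D2), condition (D4) follows from the inequalities of Hoeffding (1963) under SI, and under stratified SI with $\min_jN\pi_j/n$ bounded away from zero.

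### 3.3 Asymptotic Results

Our benchmark is the difference estimator $\hat t_{\rm diff}=N(\bar y_s+d^T\beta_N)$. It has the usual Horvitz–Thompson form when $\sum_{j\in s}\pi_j^{-1}=N$, as under the designs of remark 4.

**Theorem 3.2** Under (D1)–(D4),

$$\frac{\sqrt n}{N}\big(\hat t_{\rm mid}-\hat t_{\rm diff}\big)=o_P(1).$$

Any central limit theorem for $\sqrt n(\hat t_{\rm diff}-t_y)/N$ thus carries over to the midrange. McConville et al. (2017) obtain the corresponding equivalence for the lasso with fixed $p$, and the sparsity range here matches that of Bloniarz et al. (2016).

To go beyond that range, and to measure the cost of (2), we use a model.

G. The design is SI with $2\le n<N$. Independently over $j\in U$, $y_j=\alpha+x_j^T\beta+\epsilon_j$, where $x_j\sim\mathcal N(\mu,\Sigma)$ and $\epsilon_j\sim\mathcal N(0,\sigma^2)$ are independent. Here $\sigma>0$, and $\Sigma$ is positive definite with diagonal entries at most one.

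Expectations under (G) are over both model and design. The oracle difference estimator, which uses the true $\beta$, has mean squared error $N^2\nu\sigma^2$.

**Theorem 3.3** Assume (G). Take $0<\rho\le b\le1$ and $\tau=8\{\log(np)/n\}^{1/2}$. If $\tau\le1/6$ and $\eta=\tau\|\beta\|_1/(\rho\sigma)\le1$, then $\mathrm E(\hat t_{\rm mid}-t_y)=0$ and, for an absolute constant $C$,

$$\mathrm E(\hat t_{\rm mid}-t_y)^2\le N^2\nu\sigma^2\{1+C(\tau+\eta)\}.$$

No eigenvalue bound is needed. If $\rho$ is fixed, $\beta$ has $k$ nonzero entries and $\|\beta\|_2=O(\sigma)$, the oracle error is attained whenever $k\log(np)=o(n)$. The next result supplies two benchmarks, the first by the method used for prediction by Raskutti, Wainwright, and Yu (2011).

**Theorem 3.4** Assume (G) with $\Sigma=I_p$, $n\ge16$ and $p\ge n^2$, and let $1\le R\le1/r_N$. Every estimator $\hat t$ based on $\{x_j\}_{j\in U}$ and $\{y_j\}_{j\in s}$ satisfies

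$$\sup_{\alpha\in\mathbb R,\ \|\beta\|_1\le R\sigma}\mathrm E(\hat t-t_y)^2\ge N^2\nu\sigma^2\Big(1+\frac{Rr_N}{24}\Big).$$

If $\hat t=\sum_{j\in s}w_jy_j$ with weights that do not depend on $y$, the supremum is at least $N^2\nu\sigma^2\{1+(1-n/p)R^2\}$.

For fixed $\rho$, wherever both theorems apply, the worst-case relative excess error of the midrange has order $Rr_N$. No estimator, order preserving or not, improves on this order. By contrast, weights chosen without $y$ essentially share the worst case of the Horvitz–Thompson estimator, which is $N^2\nu\sigma^2(1+R^2)$.

## 4. A DESIGN-UNBIASED VERSION WITH ELEMENT-LEVEL AUXILIARY DATA

The proof of theorem 3.3 uses the symmetry of $d$ given the centered sample. When $x_j$ is known for all $j\in U$, as with remote sensing data, a similar symmetry can be created for any population.

Let the design be SI with $n=2m$, and let responses lie in $[0,1]$, as canopy cover does. Let $\mathcal F\subset[0,1]^U$ be a nonempty compact convex set of candidate fits, chosen without $y$ or $s$. Write $P_Af$ for the mean of $f$ over a set $A$. Split $s$ at random into halves $s_1$ and $s_2$. For subsets $A,A'$ of $U\setminus s_1$ of size $m$, define

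$$\Psi_1(A,A')=\min_{f\in\mathcal F}\ \{bP_{s_1}(y-f)^2+P_{A'}f-P_Af\},\qquad H_1=\tfrac12\mathrm E_{s'}\{\Psi_1(s_2,s')-\Psi_1(s',s_2)\}.$$

Here $s'$ is an SI sample of size $m$ from $U\setminus s_1$, drawn independently of $s_2$. No responses are needed on $s'$. Define $H_2$ by exchanging the halves, and set

$$\hat t_{\rm sym}=N\bar y_s+\frac{N-m}{2}(H_1+H_2).$$

Conditioning on part of a sample to remove bias goes back to Mickey (1959). The antisymmetric difference of optimal values is what adds order preservation.

Let $f^*$ minimize $P_U(y-f)^2$ over $\mathcal F$, and let $\hat t^*_{\rm diff}=N\{P_Uf^*+P_s(y-f^*)\}$. Define the Rademacher complexity

$$\mathfrak R=\mathrm E\max_{f\in\mathcal F}\frac1m\sum_{l=1}^m\xi_lf_{J_l},$$

where the $J_l$ are uniform on $U$, the $\xi_l$ are uniform signs, and all are independent.

**Theorem 4.1** For every sample and split, $\hat t_{\rm sym}$ satisfies (4) for all $0\le y\le z\le1$. For every $y\in[0,1]^U$, with expectation over the sample and the split,

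$$\mathrm E\,\hat t_{\rm sym}=t_y,\qquad \mathrm E\big(\hat t_{\rm sym}-\hat t^*_{\rm diff}\big)^2\le\frac{112\,\mathfrak R}{b}\,\frac{N^2}{n}.$$

**Corollary 1** Suppose that $\|x_j-\bar x_U\|_\infty\le1$ on $U$. Let $\mathcal F$ consist of the fits $\alpha+(x_j-\bar x_U)^T\beta$ with $\|\beta\|_1\le R$ that lie in $[0,1]$ on $U$. Then $\mathfrak R\le m^{-1/2}\{1+R(2\log 2p)^{1/2}\}$. Hence, if $b$ is fixed, $n\to\infty$ and $R^2\log(2p)=o(n)$, then $\mathrm E(\hat t_{\rm sym}-\hat t^*_{\rm diff})^2=o(N^2/n)$ uniformly over all such populations.

If the population least squares fit belongs to $\mathcal F$, then $\hat t^*_{\rm diff}$ is the difference estimator of McConville et al. (2017).

*Remark 5.* The expectation over $s'$ can be replaced by an average over $B$ independent draws, reused for all study variables. Order preservation and unbiasedness remain exact, and the variance increases by at most $2N^2/(Bn)$.

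## 5. SUMMARY

In the full-rank case with a fixed penalty, the lasso survey regression estimator inherits the negative weights of all its submodels. With independent normal covariates under SI, it stops preserving order at $p=\pi/\sqrt\nu$. This loss is avoidable. The midrange of a set of nonnegative calibration weights always preserves order, and it attains the oracle variance under the conditions of section 3.

Some questions remain open. For arbitrary bounded populations, our result in the wide range $R^2\log p=o(n)$ requires SI and element-level covariates. With totals alone, we have reached that range only under (G). We have not treated variance estimation or run simulations, and the constants in our tuning rules were chosen for the proofs. Finally, (4) requires common tuning parameters for the variables being compared, so separate cross-validation for each response is not covered.

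## APPENDIX: PROOFS

We use the Gaussian concentration, Gaussian Poincaré, Bernstein, symmetrization and contraction inequalities as given in Boucheron, Lugosi, and Massart (2013). We also use the fact that the sample covariance matrix of $q=o(n)$ independent standard normal covariates is within $O_P\{(q/n)^{1/2}\}$ of the identity in operator norm (Vershynin 2018). Write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### A.1 Proof of Theorem 2.1

The solution of (1) is unique. It is characterized by $c(y)-S\beta=\lambda\zeta$, where $\zeta_i=\operatorname{sign}\beta_i$ if $\beta_i\ne0$ and $|\zeta_i|\le1$ otherwise.

Fix $A$ and a sign vector $\zeta_A$. The responses for which $\beta_A=S_{AA}^{-1}\{c_A(y)-\lambda\zeta_A\}$ and $\beta_{A^c}=0$ satisfy these conditions form a closed polyhedron. On it, $\hat t_{\rm lasso}$ is affine with coefficient vector $w^A$. These finitely many polyhedra cover all responses, so the segment from $y$ to $z\ge y$ splits into finitely many pieces, each within one of them. If all $w^A\ge0$, the estimator is nondecreasing along every piece.

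Conversely, let $1_A\in\mathbb R^p$ be the indicator of $A$ and take $y=X(1_A+\lambda S^{-1}1_A)$. Then $c(y)-S1_A=\lambda1_A$, so $\hat\beta=1_A$, and all inequalities defining the corresponding polyhedron are strict. The estimator has gradient $w^A$ near $y$, and (2) forces $w^A\ge0$. ∎

### A.2 Proof of Theorem 2.2

By normality, $d\sim\mathcal N(0,\nu I_p)$ is independent of $X$, and each $X_j$ is $\mathcal N\{0,(1-1/n)I_p\}$. Adding covariates only strengthens the criterion of theorem 2.1. By adding or deleting independent covariates, we may therefore assume $p\sqrt\nu\to\kappa\in(0,\infty)$, with $\kappa<\pi$ in the first case and $\kappa>\pi$ in the second.

Now $p\asymp\sqrt n$. Both $\|S-I\|$ and $\|d\|_2$ are $O_P\{(p/n)^{1/2}\}$, and $\max_j\|X_j\|_2=O_P(\sqrt p)$. Since $\|S_{AA}-I\|\le\|S-I\|$,

$$\max_{j,A}\big|d_A^T(S_{AA}^{-1}-I)X_{jA}\big|=O_P(p^{3/2}/n)=o_P(1).$$

Also $\min_Ad_A^TX_{jA}=-\sum_i(d_iX_{ji})_-$. For each $j$, the last sum is $\{\nu(1-1/n)\}^{1/2}$ times a sum of $p$ independent copies of $(ZZ')_-$, with $Z,Z'$ independent standard normal. This variable is subexponential with mean $\frac12(\mathrm E|Z|)^2=1/\pi$. As $p/\log n\to\infty$, Bernstein's inequality and a union bound over $j$ give

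$$\max_{j\in s}\Big|\min_A\frac nNw_j^A-\Big(1-\frac\kappa\pi\Big)\Big|=o_P(1).$$

Theorem 2.1 now gives both claims about the lasso.

If $p\log n=o(n)$, then $\|S^{-1}\|=O_P(1)$ and $\max_j\|X_j\|_2^2=O_P(p+\log n)$. Given $X$, the variable $d^TS^{-1}X_j$ is centered normal with variance $\nu\|S^{-1}X_j\|_2^2$. Hence $\max_j|d^TS^{-1}X_j|^2=O_P\{(p+\log n)(\log n)/n\}=o_P(1)$, which proves the claim about the GREG. ∎

### A.3 Proof of Theorem 2.3

All statements below hold with probability tending to one. Put $\kappa=\min(L,1)/\{8(L+1)\}$ and $k=\lfloor\kappa^2n/\log p\rfloor$, so that $k\to\infty$ and $k=o(n)$. Let $A$ index the $k$ largest $|d_i|$.

All $d_i^2$ are at most $3\nu\log p$. The number exceeding $\frac12\nu\log p$ is binomial with mean $p^{3/4-o(1)}\gg n$. Consequently

$$(1-f_0)\kappa^2/3\le\|d_A\|_2^2\le3\kappa^2.$$

Since $A$ is independent of $X$, we have $\|S_{AA}-I\|=o_P(1)$.

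Let $g=X_AS_{AA}^{-1}d_A$ and $h_j=(1+g_j)_-$. Given $d$, the vector $g$ is within $o_P(1)$, in the norm $\|\cdot\|_s$, of a vector of independent $\mathcal N(0,\|d_A\|_2^2)$ variables. The law of large numbers gives $\|h\|_s\le\|g\|_s\le2\kappa$ and

$$\|h\|_s^2\ge c_0:=\tfrac12\mathrm E\big[1+\kappa\{(1-f_0)/3\}^{1/2}Z\big]_-^2>0.$$

Let $\gamma=S_{AA}^{-1}c_A(h)$, so that $X_A\gamma$ is the projection of $\tilde h$ on the columns of $X_A$. Write $|\gamma|$ for the vector of absolute values, and define

$$r_0=\lambda X_AS_{AA}^{-1}\mathbf 1,\qquad y=X_A|\gamma|+r_0+\alpha,\qquad z=y+h,$$

with $\alpha$ large enough that $y\ge0$. Consider the nonnegative coefficients $|\gamma|$ for $y$ and $|\gamma|+\gamma$ for $z$, extended by zero outside $A$. Their residuals are $r_0$ and $r_1=r_0+\tilde h-X_A\gamma$. These satisfy

$$c_A(r_0)=c_A(r_1)=\lambda\mathbf 1,\qquad \|r_0\|_s\le2L\kappa,\qquad \|r_1\|_s\le2(L+1)\kappa.$$

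Given $(d,X_A)$, each $c_i(r_l)$ with $i\notin A$ is $\mathcal N(0,\|r_l\|_s^2/n)$. A union bound shows that all of them are at most $4(L+1)\kappa\{(\log p)/n\}^{1/2}<\lambda$ in absolute value. The proposed coefficients therefore solve (1). They are unique, because all solutions share the same residual, hence vanish outside $A$, and $X_A$ has full rank. Finally,

$$\hat t_{\rm lasso}(z)-\hat t_{\rm lasso}(y)=N(\bar h_s+d_A^T\gamma)=N\langle1+g,h\rangle=-N\|h\|_s^2\le-c_0N.$$

Since $\|X_A|\gamma|\|_s\le2\|X_A\gamma\|_s\le4\kappa$, both $\|\tilde y\|_s$ and $\|\tilde z\|_s$ are at most $(6+2L)\kappa<1$. ∎

### A.4 Proof of Theorem 3.1

The infimum over $\beta$ of $\tau\|\beta\|_1+\{v-c(u)\}^T\beta$ is zero if $\|c(u)-v\|_\infty\le\tau$, and $-\infty$ otherwise. As $\mathcal U$ is compact and convex, the minimax theorem gives

$$\Phi(v)=\max\{\langle u,y\rangle:\ u\in\mathcal U,\ \|c(u)-v\|_\infty\le\tau\}.$$

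For $w_j=Na_j(1+u_j)$ with $u\in\mathcal U$, we have $\sum_sw_jx_j-t_x=N\{c(u)-d\}$. The maximum in (3) is thus $N\{\bar y_s+\Phi(d)\}$. Replacing $u$ by $-u$ shows that the minimum is $N\{\bar y_s-\Phi(-d)\}$. Inserting each minimizer into the other problem gives $\Phi(-d)\le\Phi(d)-2d^T\beta_d$ and $\Phi(d)\le\Phi(-d)+2d^T\beta_{-d}$. This proves (6).

Without the bound $b$, we have $M(r)=\rho\|\tilde r\|_s$. For large $\rho$, the vectors $\beta_{\pm d}$ then minimize $\|\tilde y-X\beta\|_s+\lambda_0\|\beta\|_1\pm d^T\beta/\rho$. Comparison with $\beta=0$ bounds their $\ell_1$ norms by $2\|\tilde y\|_s/\lambda_0$. Every limit point minimizes the unperturbed criterion and so equals $\check\beta$. Now apply (6). ∎

### A.5 Proof of Theorem 3.2

By (D2) and (D4), $\|d\|_\infty$, $\|c(e)\|_\infty$ and the largest absolute entry of $S-S_U$ are $O_P(r_N)$. With probability tending to one, $\|d\|_\infty\le\tau/2$ and $\hat\sigma=\|\tilde e\|_s$ lies in $[(2K)^{-1/2},K]$. The remaining inequalities hold in the same sense, uniformly in $\Delta$.

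Put $\delta=6K^2k\tau/\rho$, which tends to zero. For either sign, consider the convex function

$$G(\Delta)=M(\tilde e-X\Delta)-M(\tilde e)+\tau(\|\beta_N+\Delta\|_1-\|\beta_N\|_1)\pm d^T\Delta.$$

It vanishes at zero and is minimized at $\beta_{\pm d}-\beta_N$.

If $\|\Delta\|_1\le\delta$, then $\|X\Delta\|_\infty\le2K\delta$. Thus $r=\tilde e-X\Delta$ satisfies $\|r\|_\infty\le3K$ and $\hat\sigma/2\le\|r\|_s\le2\hat\sigma$. Since $\rho\to0$, it follows that $M(r)=\rho\|r\|_s$. For $\|\Delta\|_1=\delta$, using $r_N=o(\tau)$,

$$M(r)-M(\tilde e)=\rho\,\frac{\Delta^TS\Delta-2c(e)^T\Delta}{\|r\|_s+\hat\sigma}\ge\frac{\rho\,\Delta^TS_U\Delta}{3K}-\frac{\tau\delta}4.$$

The penalty difference is at least $\tau(\|\Delta_{T^c}\|_1-\|\Delta_T\|_1)$, and $|d^T\Delta|\le\tau\delta/2$. Hence

$$G(\Delta)\ge\frac{\rho\,\Delta^TS_U\Delta}{3K}+\frac\tau4\big(\|\Delta_{T^c}\|_1-7\|\Delta_T\|_1\big).$$

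This is positive outside the cone in (D3). Inside the cone it is at least $2\tau\delta-7\tau\delta/4>0$. Convexity now forces $\|\beta_{\pm d}-\beta_N\|_1<\delta$. By (6) and (D1),

$$|\hat t_{\rm mid}-\hat t_{\rm diff}|\le N\|d\|_\infty\delta=o_P(N/\sqrt n).\qquad∎$$

### A.6 Proof of Theorem 3.3

We need Gordon's comparison in the form given by Thrampoulidis, Oymak, and Hassibi (2015). Let the matrix $Z$ and the vectors $g,h$ have independent standard normal entries. If $\theta$ and $u$ range over compact sets and $\psi$ is continuous, then for every real $t$,

$$\Pr\Big[\min_\theta\max_u\{u^TZ\theta+\psi(\theta)\}<t\Big]\le2\Pr\Big[\min_\theta\max_u\{\|\theta\|_2g^Tu+\|u\|_2h^T\theta+\psi(\theta)\}\le t\Big]. \tag{7}$$

Below, $C$ denotes absolute constants and $\|\Delta\|_\Sigma=(\Delta^T\Sigma\Delta)^{1/2}\le\|\Delta\|_1$. We use $\tau^{-2}\le n$ and $\|\beta\|_1\le\sigma/\tau$.

*Step 1: a bound that is uniform in the perturbation.* Let $Q=\{v:\|v\|_\infty\le\tau/2\}$. For $v\in Q$, comparing $\beta_v$ with the true $\beta$ in (5) shows that $\Delta=\beta_v-\beta$ satisfies

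$$M(\epsilon-X\Delta)+\frac\tau2\|\Delta\|_1\le M(\epsilon)+2\tau\|\beta\|_1. \tag{8}$$

Let $\Lambda$ be the largest value of $\|\Delta\|_\Sigma$ among solutions of (8). It depends only on $(X,\tilde\epsilon)$. We claim that

$$\mathrm E\Lambda^2\le C\sigma^2(\tau+\eta). \tag{9}$$

Put $m_0=\mathrm EM(g)$, with $g$ standard normal in $\mathbb R^n$. Form $\lfloor n/2\rfloor$ disjoint pairs of coordinates. In each pair set $u_j=\rho$ at the larger $g_j$ and $u_j=-\rho$ at the smaller, and set any unpaired $u_j$ to zero. Since $\rho\le b$, this $u$ lies in $\mathcal U$, and so $m_0\ge\rho(\lfloor n/2\rfloor/n)(2/\sqrt\pi)\ge\rho/3$.

Up to an additive constant, $\epsilon-X\Delta=Z\theta$, where $Z$ is an $n\times(p+1)$ standard normal matrix and $\theta=(\sigma,-\Sigma^{1/2}\Delta)$. For a general $\theta=(\theta_0,\theta')$, put $\psi(\theta)=\frac\tau2\|\Sigma^{-1/2}\theta'\|_1$, and let

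$$V=\min_{\|\theta\|_2=1}\{M(Z\theta)+\psi(\theta)\}.$$

Apply (7) with $u$ ranging over $\mathcal U/n$, and write $h=(h_0,h')$. For unit $\theta$, the maximum on the right of (7) is at least

$$M(g)-\frac{\rho}{\sqrt n}\big(|h_0|+\|\Sigma^{1/2}h'\|_\infty\|\Sigma^{-1/2}\theta'\|_1\big)+\psi(\theta).$$

The function $M$ is $(\rho/\sqrt n)$-Lipschitz in the Euclidean norm. Except with probability $(2p+3)e^{-n\tau^2/8}$, we have $M(g)>m_0-\rho\tau/2$, and both $|h_0|$ and $\|\Sigma^{1/2}h'\|_\infty$ are at most $\tau\sqrt n/2$. The last display then exceeds $m_0-\rho\tau$. By (7) and concentration of $M(\epsilon)$, the bounds

$$V\ge m_0-\rho\tau\ge\rho/6,\qquad M(\epsilon)\le\sigma(m_0+\rho\tau/2)$$

hold except with probability $(4p+7)(np)^{-8}\le11n^{-8}$.

By homogeneity, the left side of (8) is at least $V(\sigma^2+\|\Delta\|_\Sigma^2)^{1/2}$. When the two bounds hold, this gives

$$(1+\Lambda^2/\sigma^2)^{1/2}\le1+9\tau+12\eta,$$

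and hence $\Lambda^2\le C\sigma^2(\tau+\eta)$. In all cases, (8) gives $\Lambda\le(2\|\epsilon\|_s+4\sigma)/\tau$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C\sigma^2\tau^{-2}n^{-4}\le C\sigma^2\tau$ to $\mathrm E\Lambda^2$. This proves (9).

*Step 2: symmetry.* As in Wager et al. (2016), we use the independence of normal means and centered observations. Given $s$, the quantities $X$, $\tilde\epsilon$, $d\sim\mathcal N(0,\nu\Sigma)$ and $\bar\epsilon_s-\bar\epsilon_U\sim\mathcal N(0,\nu\sigma^2)$ are mutually independent. By (6),

$$(\hat t_{\rm mid}-t_y)/N=\bar\epsilon_s-\bar\epsilon_U+\Gamma(d),$$

where $\Gamma(v)=\frac12\{\Phi(v)-\Phi(-v)\}-v^T\beta$ on $Q$, and $\Gamma(v)=-v^T\beta$ outside $Q$. The function $\Gamma$ is odd and is determined by $(X,\tilde\epsilon)$. Both conclusions follow once we show that $\mathrm E\Gamma(d)^2\le C\nu\sigma^2(\tau+\eta)$.

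For $v,v'\in Q$, inserting $\beta_v$ into the problem for $v'$ gives

$$\Phi(v')-\Phi(v)-(v'-v)^T\beta\le(v'-v)^T(\beta_v-\beta)\le\Lambda\|v'-v\|_{\Sigma^{-1}}.$$

Thus $\Gamma$ is $\Lambda$-Lipschitz on $Q$ in the norm $\|\cdot\|_{\Sigma^{-1}}$. The projection $\Pi$ onto $Q$ in this norm is odd and nonexpansive. Given $(X,\tilde\epsilon)$, the variable $\Gamma(\Pi d)$ therefore has mean zero and, by the Gaussian Poincaré inequality, variance at most $\nu\Lambda^2$. Since $\Pr(d\notin Q)\le2n^{-8}$,

$$\mathrm E\Gamma(d)^2\le\nu\,\mathrm E\Lambda^2+\{\mathrm E(d^T\beta)^4\}^{1/2}\Pr(d\notin Q)^{1/2}\le\nu\,\mathrm E\Lambda^2+C\nu\sigma^2\tau^{-2}n^{-4}.$$

Now apply (9). ∎

### A.7 Proof of Theorem 3.4

Take $\sigma=1$. Put $k=\lfloor R/r_N\rfloor$ and $q=\lfloor p/n\rfloor$. Then $1\le k\le n$, $q\ge16$ and $\log q\ge\frac13\log p$. Choose $k$ disjoint blocks of $q$ coordinates. Independently in each block, give one uniformly chosen coordinate of $\beta$ the value $h=\{(\log q)/(2n)\}^{1/2}$, and set all other coordinates to zero. Then $\|\beta\|_1=kh\le R$.

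Given $X$ and the other blocks, the mutual information between $\tilde y$ and the chosen position in one block is at most $nh^2/2=\frac14\log q$. By Fano's inequality, any guess of that position is wrong with probability at least $1-\frac14-(\log2)/\log q\ge\frac12$. Let $P_l$ be the posterior probabilities of the positions given $(X,\tilde y)$. The posterior covariance of the block has trace $h^2(1-\sum_lP_l^2)\ge h^2(1-\max_lP_l)$. Therefore

$$\mathrm E\operatorname{tr}\operatorname{Cov}(\beta\mid X,\tilde y)\ge kh^2/2\ge Rr_N/24.$$

Estimating $t_y/N$ is equivalent to estimating $Y=\bar y_U-\bar y_s=d^T\beta+\bar\epsilon_U-\bar\epsilon_s$. Let $\mathcal D=(\{x_j\}_{j\in U},\tilde y)$. The posterior of $\beta$ given $\mathcal D$ depends only on $(X,\tilde y)$, so the independence noted in A.6 gives

$$\mathrm E\operatorname{Var}(Y\mid\mathcal D)=\nu\{1+\mathrm E\operatorname{tr}\operatorname{Cov}(\beta\mid X,\tilde y)\}.$$

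The only other observation is $\bar y_s$. Give $\alpha$ an independent $\mathcal N(0,\omega^2)$ prior. As $\omega\to\infty$, the law of $(Y,\mathcal D,\bar y_s/\omega)$ converges in total variation to a law whose last coordinate is independent of the others. For a truncated $Y$, the Bayes risks therefore converge. Truncation changes each root Bayes risk by at most the $L^2$ norm of the part removed. Hence the Bayes risk for $Y$ tends to $\mathrm E\operatorname{Var}(Y\mid\mathcal D)$, which proves the first bound.

For weights that do not depend on $y$, the supremum over $\alpha$ is infinite unless $\sum_sw_j=N$ almost surely. In that case the noise contributes $\mathrm E\sum_s(w_j-1)^2+N-n\ge N^2\nu$. Moreover $\sum_sw_jx_j-t_x=X^Tw-Nd$, and $X^Tw$ lies in a subspace of dimension at most $n$ that is independent of $d$. Thus $\mathrm E\|X^Tw-Nd\|_2^2\ge N^2\nu(p-n)$. Averaging over the $p$ vectors $\beta$ whose only nonzero entry equals $R$ proves the second bound. ∎

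### A.8 Proofs of Theorem 4.1, Corollary 1, and Remark 5

*Order and unbiasedness.* Replace $y$ by $z\ge y$. For each $f\in\mathcal F$, the criterion defining $\Psi_1$ changes by $bP_{s_1}(z^2-y^2)-2bP_{s_1}\{(z-y)f\}$. These changes lie in a common interval of length $2bP_{s_1}(z-y)$, and so does the change in every value of $\Psi_1$. Hence $H_1$ changes by at most $bP_{s_1}(z-y)$ in absolute value. The same argument applies to $H_2$, and (4) follows. Given $s_1$, the sets $s_2$ and $s'$ are independent and identically distributed, so $\mathrm E(H_1\mid s_1)=0$. Likewise $\mathrm EH_2=0$.

*Two tools.* First, let $A$ be an SI sample of size $m$ from $U$, and let each $\varphi_j$ be $L$-Lipschitz on $[0,1]$. Writing $\varphi(f)=\{\varphi_j(f_j)\}_{j\in U}$, we have

$$\mathrm E\max_{f\in\mathcal F}(P_A-P_U)\varphi(f)\le2L\mathfrak R. \tag{10}$$

For sampling with replacement, this follows from symmetrization and contraction. To transfer it, as in Hoeffding (1963), complete the distinct elements of a with-replacement sample at random to a set $A$ of size $m$. By symmetry, $A$ is an SI sample and the expected vector of counts given $A$ is the indicator of $A$. Jensen's inequality gives (10).

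Second, if $A$ is a uniform $m$-subset of a set $U'$, then for every function $G$,

$$\operatorname{Var}G(A)\le\frac1{|U'|}\,\mathrm E\sum_{i\in A}\sum_{j\in U'\setminus A}\big\{G\big((A\setminus\{i\})\cup\{j\}\big)-G(A)\big\}_+^2. \tag{11}$$

This is the spectral gap inequality for the Bernoulli–Laplace model (Diaconis and Shahshahani 1987).

*Consistency of the perturbed fit.* Let $\hat f$ attain $\Psi_1(s_2,s')$, and put $h=\hat f-f^*$ and $\ell=(y-\hat f)^2-(y-f^*)^2$. Convexity of $\mathcal F$ gives $P_Uh^2\le P_U\ell$. Optimality of $\hat f$ gives $bP_{s_1}\ell\le(P_{s_2}-P_{s'})h$. Therefore

$$bP_Uh^2\le b(P_U-P_{s_1})\ell+(P_{s_2}-P_U)h+(P_U-P_{s'})h.$$

Each of $s_1$, $s_2$ and $s'$ is marginally an SI sample from $U$. By (10), the right side has expectation at most $4b\mathfrak R+4\mathfrak R$, so $\mathrm EP_Uh^2\le8\mathfrak R/b$. Another use of (10) bounds both $\mathrm EP_{s_2}h^2$ and $\mathrm EP_{s'}h^2$ by $12\mathfrak R/b$.

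*The remainder.* Let $U'=U\setminus s_1$ and $G(A,A')=\Psi_1(A,A')-(P_{A'}-P_A)f^*$. Define

$$D_1=H_1-(P_{U'}-P_{s_2})f^*=\tfrac12\mathrm E_{s'}\{G(s_2,s')-G(s',s_2)\},$$

and define $D_2$ by exchanging the halves. The identity $(N-m)P_{U'}=NP_U-mP_{s_1}$ and its counterpart for $s_2$ yield

$$\hat t_{\rm sym}-\hat t^*_{\rm diff}=\tfrac12(N-m)(D_1+D_2).$$

Swapping $i$ for $j$ in either argument raises $G(s_2,s')$ by at most $|h_i-h_j|/m$, because $\hat f$ remains feasible. By (11) and the bound $P_{U'}h^2\le2P_Uh^2$,

$$\mathrm E\operatorname{Var}\{G(s_2,s')\mid s_1,s'\}\le\frac2m\,\mathrm E(P_{s_2}h^2+P_{U'}h^2)\le\frac{56\,\mathfrak R}{bm}.$$

The same bound holds for the variance in the second argument. Since $\mathrm E(D_1\mid s_1)=0$ and variance is convex, $\mathrm ED_1^2\le56\mathfrak R/(bm)=112\mathfrak R/(bn)$. The same holds for $D_2$, and the theorem follows.

For the corollary, every $f\in\mathcal F$ has $\alpha=P_Uf\in[0,1]$. Hence

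$$\mathfrak R\le\mathrm E\Big|\frac1m\sum_l\xi_l\Big|+R\,\mathrm E\Big\|\frac1m\sum_l\xi_l(x_{J_l}-\bar x_U)\Big\|_\infty\le\frac{1+R(2\log2p)^{1/2}}{\sqrt m},$$

by the maximal inequality for sub-Gaussian variables.

For remark 5, the arguments for order and unbiasedness apply to each draw of $s'$ separately. A swap changes $\Psi_1$ by at most $1/m$, so (11) bounds its variance over $s'$ by $1/m$. Each of $H_1$ and $H_2$ thus acquires conditional variance at most $1/(Bm)=2/(Bn)$. ∎

## References

An, Z., M. Dagdoug, D. Haziza, and Y. Tillé (2026), "Agnostic Model-Assisted Estimation with Machine Learning for Survey Data," arXiv:2609.10904.

Belloni, A., V. Chernozhukov, and L. Wang (2011), "Square-Root Lasso: Pivotal Recovery of Sparse Signals via Conic Programming," *Biometrika*, 98, 791–806.

Ben-Michael, E., A. Feller, D. A. Hirshberg, and J. R. Zubizarreta (2021), "The Balancing Act in Causal Inference," arXiv:2110.14831.

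Bloniarz, A., H. Liu, C.-H. Zhang, J. S. Sekhon, and B. Yu (2016), "Lasso Adjustments of Treatment Effect Estimates in Randomized Experiments," *Proceedings of the National Academy of Sciences*, 113, 7383–7390.

Boucheron, S., G. Lugosi, and P. Massart (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Chen, J., and C. Wu (2002), "Estimation of Distribution Function and Quantiles Using the Model-Calibrated Pseudo Empirical Likelihood Method," *Statistica Sinica*, 12, 1223–1239.

Dagdoug, M., C. Goga, and D. Haziza (2023), "Model-Assisted Estimation in High-Dimensional Settings for Survey Data," *Journal of Applied Statistics*, 50, 761–785.

Deville, J. C., and C. E. Särndal (1992), "Calibration Estimators in Survey Sampling," *Journal of the American Statistical Association*, 87, 376–382.

Diaconis, P., and M. Shahshahani (1987), "Time to Reach Stationarity in the Bernoulli–Laplace Diffusion Model," *SIAM Journal on Mathematical Analysis*, 18, 208–218.

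Efron, B., T. Hastie, I. Johnstone, and R. Tibshirani (2004), "Least Angle Regression," *Annals of Statistics*, 32, 407–499.

Giordano, R., A. Cima, J. Murray, E. Hartman, and A. Feller (2026), "Locally Equivalent Weights for Multilevel Regression and Poststratification," arXiv:2606.04250.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Laborieux, A., M. Ernoult, B. Scellier, Y. Bengio, J. Grollier, and D. Querlioz (2021), "Scaling Equilibrium Propagation to Deep ConvNets by Drastically Reducing Its Gradient Estimator Bias," *Frontiers in Neuroscience*, 15, 633674.

McConville, K. S., F. J. Breidt, T. C. M. Lee, and G. G. Moisen (2017), "Model-Assisted Survey Regression Estimation with the Lasso," *Journal of Survey Statistics and Methodology*, 5, 131–158.

Micchelli, C. A., and T. J. Rivlin (1977), "A Survey of Optimal Recovery," in *Optimal Estimation in Approximation Theory*, pp. 1–54, New York: Plenum.

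Mickey, M. R. (1959), "Some Finite Population Unbiased Ratio and Regression Estimators," *Journal of the American Statistical Association*, 54, 594–612.

Rao, J. N. K., and A. C. Singh (1997), "A Ridge-Shrinkage Method for Range-Restricted Weight Calibration in Survey Sampling," *ASA Proceedings of the Section on Survey Research Methods*, pp. 57–65.

Raskutti, G., M. J. Wainwright, and B. Yu (2011), "Minimax Rates of Estimation for High-Dimensional Linear Regression over $\ell_q$-Balls," *IEEE Transactions on Information Theory*, 57, 6976–6994.

Scellier, B., and Y. Bengio (2017), "Equilibrium Propagation: Bridging the Gap between Energy-Based Models and Backpropagation," *Frontiers in Computational Neuroscience*, 11, 24.

Ta, T., J. Shao, Q. Li, and L. Wang (2020), "Generalized Regression Estimators with High-Dimensional Covariates," *Statistica Sinica*, 30, 1135–1154.

Théberge, A. (2000), "Calibration and Restricted Weights," *Survey Methodology*, 26, 99–108.

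Thrampoulidis, C., S. Oymak, and B. Hassibi (2015), "Regularized Linear Regression: A Precise Analysis of the Estimation Error," *Proceedings of Machine Learning Research*, 40, 1683–1709.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wager, S., W. Du, J. Taylor, and R. J. Tibshirani (2016), "High-Dimensional Regression Adjustments in Randomized Experiments," *Proceedings of the National Academy of Sciences*, 113, 12673–12678.

Zubizarreta, J. R. (2015), "Stable Weights That Balance Covariates for Estimation with Incomplete Outcome Data," *Journal of the American Statistical Association*, 110, 910–922.
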